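# Sharp Finite-Sample Wasserstein Bounds for the LD-LNA Posterior Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAPTOR-GEN framework of Xu and Xie (2025) replaces a posterior on $\mathbb R^N$ by a Gaussian centered at its mode. Their main theorem bounds the standardized 1-Wasserstein error by $\frac12M_1M_2N^{9/2}\lambda^{3/2}$. Here $M_1$ bounds the third partial derivatives of the log-posterior, $M_2$ bounds the standardized second moments, and $\lambda$ is the largest eigenvalue of the Gaussian covariance. Known operator-norm estimates lower the exponent to $5/2$. We show that, as $M_1\lambda^{3/2}\to0$, the worst-case error for $M_2>1$ has exact order $M_1\lambda^{3/2}\{N^2+(M_2-1)N^{5/2}\}$, and that the optimal coefficient of the second term is $1/4$. The upper bound also holds in finite samples, with explicit constants. We then show that the second term is absent unless the Langevin diffusion relaxes exponentially slowly. Outside that case, we determine the worst-case error for every covariance matrix. Its dimension factor is at most $N^2$, and at most $N^{3/2}$ under weak correlation. None of the upper bounds uses log-concavity or fourth derivatives.

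**Key words:** Laplace approximation, Langevin diffusion, Wasserstein distance, Gaussian isoperimetry, Finite-sample analysis

## 1. Introduction

Mechanistic models of biomanufacturing processes have many kinetic parameters, and they must be calibrated on a few costly experiments. Each likelihood evaluation requires solving differential equations, which makes long Markov chain runs unattractive. A Gaussian approximation of the posterior is much cheaper. To use it safely, one has to know how much data it needs for a given number of parameters.

Xu and Xie (2025) obtain such an approximation by applying the linear noise approximation (LNA) to the Langevin diffusion (LD) of the posterior. The result, LD-LNA, coincides with the Laplace approximation $\mathcal N(\bar\theta,\Sigma)$. Let $X$ be the standardized posterior, let $Z$ be standard Gaussian, and put $\delta=M_1\lambda^{3/2}$. Their Theorem 4 states that
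$$
W_1(X,Z)\le \tfrac12 M_2\,\delta N^{9/2}. \tag{1}
$$
With $n$ observations, $\delta$ is typically of order $n^{-1/2}$, so (1) asks for $n\gg N^9$. The operator-norm bounds in the literature reduce this to $n\gg N^5$.

*This paper finds the sharp form of (1) and shows what makes the worst case occur.* The contributions are the following.

- Under the hypotheses of (1), and for $\delta N^2\le1/10$, we prove
$$
W_1(X,Z)\le \delta\,\{9N^2+2(M_2-1)_+N^{5/2}\}. \tag{2}
$$
A standard Gaussian has $M_2=1$, so only the excess second moment is multiplied by $N^{5/2}$. Both terms are necessary. As $\delta\to0$, the coefficient $2$ can be replaced by $1/4$ and by nothing smaller.
- We prove a dichotomy that needs no moment assumption. Either the error is at most a constant times
$$
\Lambda=M_1\Big(\max_{s\in\{-1,1\}^N}s^\top\Sigma s\Big)^{1/2}\sum_{j,k}|\Sigma_{jk}|\ \le\ \delta N^2,
$$
or the LD has an exponentially long relaxation time. This holds whenever $\Lambda$ is below an absolute constant. In the first case $n\gg N^4$ suffices, and $n\gg N^3$ suffices under weak correlation.
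- We show that $\Lambda$ is the correct rate for every matrix $\Sigma$, even among strongly log-concave posteriors.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the upper bounds, and Section 5 shows that they are sharp. Section 6 concludes. All proofs are in the Supplemental Material.

## 2. Literature Review

**Stein's Method for Posterior Approximation.** The proof of (1) compares Stein operators, following Fischer et al. (2022). This bounds $W_1$ by the posterior mean of the length of the difference between two score functions. Huggins et al. (2018, Theorem 5.2 and Proposition 6.2) combine the same inequality with a Taylor expansion. Their argument gives $W_1\le\frac12\tau\,\mathbb E|X|^2$, where $\tau$ is the operator norm of the standardized third derivative. Since $\tau\le\delta N^{3/2}$, the exponent $5/2$ should be regarded as known. Our contribution starts from there.

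**High-Dimensional Laplace Approximation.** Kasprzak et al. (2025) prove Wasserstein and total variation bounds of order $\tau N$, and Katsevich (2025) proves a total variation bound of the same order. Katsevich and Spokoiny (2025) replace $\tau N$ by a weighted operator norm times an effective dimension. These works need derivative bounds only near the mode, together with a tail condition.

The closest result is that of Katsevich (2023). She shows that the leading error term is governed by the Frobenius norm and the trace of the third derivative at the mode, and she derives lower bounds from it. Her remainder estimate uses fourth derivatives, and it still requires $N$ times the operator norm at the mode to be bounded. We use the same two norms, taken over a region, and show that they control the whole error without either requirement. Katsevich and Katsevich (2026), Peiretti and Kasprzak (2026), and Egéa et al. (2026) gain accuracy by changing the approximating family, whereas we keep the Gaussian fixed.

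**Langevin Diffusion and Functional Inequalities.** Bounds on the gradient of the Laplacian and on the Frobenius norm of the third derivative appear in analyses of sampling algorithms (Li et al. 2022, Chen and Gatmiry 2023). We also borrow three standard devices. These are iteration of the Gaussian Poincaré inequality (see Adamczak and Wolff 2015), test functions that change value across an energy barrier (Holley et al. 1989), and the smooth maximum (see Chernozhukov et al. 2013). Our main step is to expand the log-posterior around the nearest point of a set of Gaussian measure at least one half. A typical point is at distance of order $1$ from that set, but at distance $\sqrt N$ from the mode.

## 3. Problem Statement

### 3.1. Standardized Posterior and Assumptions

Let the posterior have density proportional to $e^{-V}$ on $\mathbb R^N$. Let $\bar\theta$ satisfy $\nabla V(\bar\theta)=0$ and $\nabla^2V(\bar\theta)=\Sigma^{-1}\succ0$, and let $\lambda$ be the largest eigenvalue of $\Sigma$. For $\theta$ drawn from the posterior, put
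$$
X=\Sigma^{-1/2}(\theta-\bar\theta),\qquad U(x)=V(\bar\theta+\Sigma^{1/2}x)-V(\bar\theta).
$$
The law $\pi$ of $X$ has density proportional to $e^{-U}$. We write $\gamma$ for the law of $Z\sim\mathcal N(0,I)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Assumption 1 (Derivative Bound).** *The function $V$ is $C^2$ on $\mathbb R^N$ with Lipschitz Hessian, and $|\partial_i\partial_j\partial_kV|\le M_1$ almost everywhere for all $i,j,k$.*

**Assumption 2 (Moment Bound).** *$\mathbb EX_j^2\le M_2$ for all $j$.*

Both follow from Assumption 3 of Xu and Xie (2025). Indeed, on a convex parameter space, bounded third derivatives prevent the density from vanishing at a finite boundary point, so their boundary condition forces the space to be $\mathbb R^N$. Their condition $\mathbb E|X_jX_k|\le M_2$ is equivalent to Assumption 2 by the Cauchy–Schwarz inequality. We do not need their exponential family hypothesis.

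### 3.2. Measures of the Third Derivative

**Definition 1 (Third-Order Bounds).** Positive numbers $\tau\le\phi$ and $\beta$ are *third-order bounds* on an open convex set if, on that set, $U$ is $C^2$ with Lipschitz Hessian and, almost everywhere,
$$
\|\nabla^3U\|_{\rm op}\le\tau,\qquad \|\nabla^3U\|_{\rm F}\le\phi,\qquad |\nabla\Delta U|\le\beta .
$$
We then put $\varepsilon=(\phi^2+\beta^2)^{1/2}$.

To connect these quantities with Assumption 1, let
$$
\kappa=\max_{s\in\{-1,1\}^N}s^\top\Sigma s,\qquad S=\sum_{j,k}|\Sigma_{jk}|,\qquad \Lambda=M_1\kappa^{1/2}S .
$$

**Lemma 1.** *Under Assumption 1, $\tau=M_1\kappa^{3/2}$ and $\phi=\beta=\Lambda$ are third-order bounds on $\mathbb R^N$. Moreover, $M_1\kappa^{3/2}\le\delta N^{3/2}$ and $\Lambda\le\delta N^2$.*

The proof is in EC.2.1. For diagonal $\Sigma$ we have $\Lambda=M_1(\operatorname{tr}\Sigma)^{3/2}$. More generally, if the absolute row sums of $\Sigma$ are at most $K\lambda$, then $\Lambda\le K\delta N^{3/2}$. We call this case, with $K$ bounded, *weak correlation*.

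## 4. Finite-Sample Convergence Analysis of LD-LNA

### 4.1. Error Bound under a Moment Condition

The first result separates the error made near the mode from the error caused by excess second moment. It is proved in EC.2.3.

**Theorem 1.** *Let $\tau,\phi,\beta$ be third-order bounds on $\mathbb R^N$ with $\varepsilon\le1/7$, and suppose that $\mathbb E|X|^2<\infty$. Then*
$$
W_1(X,Z)\le6\varepsilon+2\tau\big(\mathbb E|X|^2-N+\beta\sqrt N\big)_+ .
$$

**Corollary 1 (Finite-Sample Bound).** *Under Assumptions 1 and 2, $W_1(X,Z)\le\frac12M_2\delta N^{5/2}$. If $\delta N^2\le1/10$, then (2) also holds.*

### 4.2. Error Bound under a Relaxation Condition

Let $C_P$ be the least constant such that $\operatorname{Var}f(X)\le C_P\,\mathbb E|\nabla f(X)|^2$ for all bounded Lipschitz $f$. This is the relaxation time, or inverse spectral gap, of the LD in standardized coordinates. It is at most $\|\Sigma^{-1}\|_{\rm op}$ times the relaxation time in the original coordinates. The next theorem uses neither Assumption 1 nor Assumption 2.

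**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $R\ge C$, and let $\tau,\phi,\beta$ be third-order bounds on the ball $\{|x|<4\sqrt N+R\}$. Suppose that $\varepsilon\le c$, $\tau R\le1$, and $C_P\le e^{R^2/36}$. Then*
$$
W_1(X,Z)+d_{\rm TV}(X,Z)\le C\big(\varepsilon+e^{-R^2/36}\big).
$$

**Corollary 2 (Dichotomy).** *Suppose that Assumption 1 holds and $\Lambda\le c$. Then*
$$
W_1(X,Z)+d_{\rm TV}(X,Z)\le C\Lambda\qquad\text{or}\qquad C_P>\exp\Big(\frac1{36M_1^2\kappa^3}\Big)\ge\exp\Big(\frac1{36\,\delta^2N^3}\Big).
$$

Both statements are proved in EC.2.4.

**Remark 1.** Up to a constant, $\varepsilon$ never exceeds the operator-norm rates of Section 2 taken over the same region. Suppose that $|\nabla^3U[u,v,w]|\le\tau_D|Du||Dv||Dw|$ for a symmetric matrix $D$ with $\|D\|_{\rm op}\le1$. Then $|\nabla^3U[\cdot,e_j,e_k]|\le\tau_D|De_j||De_k|$, so we may take $\phi=\beta=\tau_D\operatorname{tr}D^2$. This is the rate of Katsevich and Spokoiny (2025), and $D=I$ gives $\tau N$. Our global condition is a bound on $C_P$ instead of a tail bound, so the hypotheses are not nested.

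**Remark 2.** Suppose that $M_1=O(n)$ and $\lambda=O(1/n)$, so that $\delta=O(n^{-1/2})$. (The rate $n^{-3/2}$ in Corollary 2 of Xu and Xie (2025) corresponds to holding $M_1$ fixed.) The sufficient sample sizes are as follows.

| Result | Condition besides Assumption 1 | Error | Sample size |
|---|---|---|---|
| Xu and Xie (2025) | $M_2=O(1)$ | $\delta N^{9/2}$ | $n\gg N^9$ |
| Operator-norm bound | $M_2=O(1)$ | $\delta N^{5/2}$ | $n\gg N^5$ |
| Corollary 1 | $M_2\le1+O(N^{-1/2})$ | $\delta N^2$ | $n\gg N^4$ |
| Corollary 2 | $\log C_P=o(n/N^3)$ | $\delta N^2$ | $n\gg N^4$ |
| Corollary 2 | the same, with weak correlation | $\delta N^{3/2}$ | $n\gg N^3$ |

## 5. Optimality of the Error Bounds

### 5.1. Worst-Case Error for a Given Covariance

Let $\mathcal E^\circ(\Sigma,M_1)$ be the supremum of $W_1(X,Z)$ over smooth posteriors that satisfy Assumption 1, have the given $\Sigma$, and obey $\frac12I\preceq\nabla^2U\preceq\frac32I$. Such posteriors have $C_P\le2$. Corollary 2 therefore gives $\mathcal E^\circ\le C\Lambda$ when $\Lambda\le c$. The matching lower bound is proved in EC.3.1.

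**Theorem 3.** *Let $\Sigma$ be any positive definite matrix.*

*(a) For all sufficiently small $M_1$, $\mathcal E^\circ(\Sigma,M_1)\ge\Lambda/21$.*

*(b) For every $M_1>0$, $\mathcal E^\circ(\Sigma,M_1)\ge c\min\{\Lambda,(S/\kappa)^{1/2}\}/\log^2(2N)$.*

*Moreover, for every $N$ and $\lambda$ there is a matrix $\Sigma$ with $\Lambda\ge c\,\delta N^2$ and $S/\kappa\ge c\sqrt N$.*

In particular, the requirement $n\gg N^4$ in Remark 2 cannot be weakened by more than a factor of order $\log^4N$.

### 5.2. The Optimal Constant under the Moment Condition

Let $\mathcal E_N(\delta,M_2)$ be the supremum of $W_1(X,Z)$ over all posteriors on $\mathbb R^N$ that satisfy Assumptions 1 and 2 with $M_1\lambda^{3/2}=\delta$. This is the best possible right-hand side of (1).

**Theorem 4.** *Let $N\ge1$ and $M_2>1$.*

*(a) If $\delta N^2\le2/\sqrt{M_2}$, then*
$$
\mathcal E_N(\delta,M_2)\ge\frac{(M_2-1)\,\delta N^{5/2}}{4+\delta N^{3/2}} .
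$$
*(b) As $\delta\to0$,*
$$
\max\Big\{\frac{M_2-1}4N^{5/2},\,cN^2\Big\}\le\liminf\frac{\mathcal E_N(\delta,M_2)}\delta\le\limsup\frac{\mathcal E_N(\delta,M_2)}\delta\le\frac{M_2-1}4N^{5/2}+\sqrt2\,N^2 .
$$

The proof is in EC.3.2. The examples behind (a) have $\Sigma=\lambda I$, and for small $\delta$ they have a light second mode at distance about $4/(\delta N^{3/2})$. They satisfy $C_P\le2\exp(C/(\delta^2N^3))$. The exponential threshold in Corollary 2 is therefore sharp up to the constant $1/36$.

**Remark 3.** All examples in this section are smooth and have $\bar\theta=0$ as their unique global mode. Each is the posterior of an exponential family model. To see this, observe the value $0$ from $\mathcal N(\theta,4\Sigma)$ under the proper prior proportional to $\exp\{-V(\theta)+\theta^\top\Sigma^{-1}\theta/8\}$. The lower bounds thus apply within the class covered by (1).

## 6. Concluding Remarks

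Under the hypotheses of Xu and Xie (2025), the error of LD-LNA has two sources. The departure from a quadratic log-density near the mode costs $\Lambda\le\delta N^2$. Distant mass can cost $\frac14(M_2-1)\delta N^{5/2}$, but only when the LD itself relaxes exponentially slowly.

Two points remain open. We do not know whether the logarithm in Theorem 3(b) can be removed, although part (a) removes it for small $M_1$. Also, the optimal coefficient of the $N^2$ term is determined only up to an absolute factor.

---

# Supplemental Material

## EC.1. Notation and Standard Inequalities

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Euclidean norm of the entries of a tensor. The norm $\|\cdot\|_{\rm op}$ is the largest value of a tensor on unit vectors. The $p$-Wasserstein distance is $W_p$. Throughout,
$$
r(x)=U(x)-\tfrac12|x|^2+\text{const},\qquad g=\nabla r,
$$
with the constant chosen in Lemma EC.2. Thus $g(0)=0$ and $\nabla g(0)=0$.

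We use three classical facts; see Bakry et al. (2014).

**(F1)** (Brascamp–Lieb, Holley–Stroock.) A density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\succeq aI$ and $a>0$, has Poincaré constant at most $1/a$. Adding a bounded function $b$ to $W$ multiplies the Poincaré constant by at most $e^{\sup b-\inf b}$.

**(F2)** (Gaussian isoperimetry.) If $A$ is closed and $\gamma(A)\ge1/2$, then $\operatorname{dist}(Z,A)$ is stochastically dominated by $\xi_+$, where $\xi\sim\mathcal N(0,1)$.

**(F3)** (Talagrand, Gross, Pinsker.) For a probability measure $\mu=f^2\gamma$ with $f$ locally Lipschitz, let $\mathcal I(\mu)=4\int|\nabla f|^2d\gamma$. Then $W_2(\mu,\gamma)^2\le\mathcal I(\mu)$ and $d_{\rm TV}(\mu,\gamma)^2\le\mathcal I(\mu)/4$.

## EC.2. Proofs of the Results in Sections 3 and 4

### EC.2.1. Proof of Lemma 1

A convex function on a cube attains its maximum at a vertex. This fact and duality give
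$$
|\Sigma^{1/2}w|\le\kappa^{1/2}\|w\|_\infty,\qquad\|\Sigma^{1/2}u\|_1\le\kappa^{1/2}|u| . \tag{EC.1}
$$
Let $T=\nabla^3V$ at the point corresponding to $x$. The second inequality gives $\|\nabla^3U\|_{\rm op}\le M_1\kappa^{3/2}$.

Next, $\nabla\Delta U=\Sigma^{1/2}w$ with $w_i=\sum_{j,k}T_{ijk}\Sigma_{jk}$. Since $\|w\|_\infty\le M_1S$, we get $|\nabla\Delta U|\le\Lambda$. By (EC.1) and the Cauchy–Schwarz inequality,
$$
\|\nabla^3U\|_{\rm F}^2=\sum_{j,j',k,k'}\Sigma_{jj'}\Sigma_{kk'}\,T_{\cdot jk}^\top\Sigma\,T_{\cdot j'k'}\le S^2M_1^2\kappa=\Lambda^2 .
$$
The remaining claims follow from $\kappa\le S$, $\kappa\le N\lambda$, and $S\le N\|\Sigma\|_{\rm F}\le N^{3/2}\lambda$. ∎

### EC.2.2. Preparatory Lemmas

The first lemma replaces the pointwise estimate $|g(x)|\le\tau|x|^2/2$, which can lose a factor $N$ in Gaussian mean.

**Lemma EC.1.** *Let $G:\mathbb R^N\to\mathbb R^N$ be $C^1$ with Lipschitz derivative, with $G(0)=0$ and $\nabla G(0)=0$. Suppose that $\mathbb E|\Delta G(sZ)|^2\le\beta^2$ for $0<s\le1$, and that $\mathbb E\|\nabla^2G(Z)\|_{\rm F}^2\le\phi^2$. Then $\mathbb E|G(Z)|^2$ and $\mathbb E\|\nabla G(Z)\|_{\rm F}^2$ are both at most $\beta^2+\phi^2$.*

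*Proof.* Let $b=\Delta G$, which is bounded, and let $Q_tf(x)=\mathbb Ef(x+\sqrt tZ)$. The heat equation gives $Q_1G-G=\frac12\int_0^1Q_tb\,dt$. Also,
$$
\nabla Q_tb(x)=t^{-1/2}\,\mathbb E[b(x+\sqrt tZ)Z^\top].
$$
This is $O(t^{-1/2})$ uniformly in $x$, so we may differentiate under the time integral. Setting $x=0$ and $t=s^2$ gives
$$
\mathbb EG(Z)=\int_0^1s\,\mathbb E[b(sZ)]\,ds,\qquad\mathbb E\nabla G(Z)=\int_0^1\mathbb E[b(sZ)Z^\top]\,ds .
$$
The variables $1,Z_1,\dots,Z_N$ are orthonormal. Bessel's inequality therefore gives $|\mathbb Eb(sZ)|^2+\|\mathbb E[b(sZ)Z^\top]\|_{\rm F}^2\le\beta^2$. By the triangle inequality for integrals,
$$
|\mathbb EG(Z)|^2+\|\mathbb E\nabla G(Z)\|_{\rm F}^2\le\beta^2 .
$$
The Gaussian Poincaré inequality, applied entrywise, gives
$$
\mathbb E\|\nabla G(Z)\|_{\rm F}^2\le\|\mathbb E\nabla G(Z)\|_{\rm F}^2+\phi^2,\qquad\mathbb E|G(Z)|^2\le|\mathbb EG(Z)|^2+\mathbb E\|\nabla G(Z)\|_{\rm F}^2 .
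$$
Both claims follow. ∎

**Lemma EC.2.** *In each of the following cases, the constant in $r$ can be chosen so that*
$$
r^2+|g|^2+\|\nabla g\|_{\rm F}^2\le a^2
$$
*on a closed set $A$ with $\gamma(A)\ge1/2$.*

*(a) The third-order bounds hold on $\mathbb R^N$, and $a=\sqrt6\,\varepsilon$.*

*(b) They hold on an open ball containing $\{|x|\le4\sqrt N\}$, and $a=C\varepsilon$. In this case $A\subset\mathcal B:=\{|x|\le3\sqrt N\}$.*

*Proof.* (a) Choose the constant so that $\mathbb Er(Z)=0$. By Lemma EC.1 and the Poincaré inequality, each of the three terms has Gaussian mean at most $\varepsilon^2$. Markov's inequality gives the claim.

(b) Let $G(x)=\zeta(|x|/\sqrt N)\,g(x)$, where $\zeta$ is a fixed smooth function equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. For $|x|\le4\sqrt N$ we have $\|\nabla g\|_{\rm F}\le4\phi\sqrt N$ and $|g|\le8\phi N$. The gradient and the Hessian of the cutoff have Euclidean and Frobenius norms at most $C/\sqrt N$. Hence, almost everywhere,
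$$
\|\nabla^2G\|_{\rm F}\le C\phi\sqrt N,\qquad|\Delta G|\le C\phi N .
$$
Now $G=g$ on $\mathcal B$, and $\mathbb P(sZ\notin\mathcal B)\le e^{-2N}$ for $s\le1$. So Lemma EC.1 applies with both constants at most $C\varepsilon$, and
$$
\int_{\mathcal B}(|g|^2+\|\nabla g\|_{\rm F}^2)\,d\gamma\le C\varepsilon^2 .
$$
Choose the constant so that $\int_{\mathcal B}r\,d\gamma=0$. Then (F1) gives $\int_{\mathcal B}r^2d\gamma\le C\varepsilon^2$. Since $\gamma(\mathcal B)>3/4$, Markov's inequality completes the proof. ∎

Let $\rho(x)=\operatorname{dist}(x,A)$. Expand around a point of $A$ nearest to $x$ and apply the Cauchy–Schwarz inequality. On the convex set where the third-order bounds hold, this gives
$$
|g|\le a\sqrt{1+\rho^2}+\frac\tau2\rho^2,\qquad|r|\le a\Big(1+\frac{\rho^2}2\Big)+\frac\tau6\rho^3 . \tag{EC.2}
$$

The first assertion of the next lemma is the known score inequality discussed in Section 2.

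**Lemma EC.3.** *Suppose that the third-order bounds hold on $\mathbb R^N$ and that $\mathbb E|X|^2<\infty$. Then*
$$
W_1(X,Z)\le\mathbb E|g(X)|,\qquad\mathbb E|\nabla U(X)|^2\le N+\beta\,\mathbb E|X|,
$$
$$
W_2(X,Z)^2\le\mathbb E|X|^2-N+\beta\,\mathbb E|X| .
$$

*Proof.* Since $|g(x)|\le\tau|x|^2/2$, we have $\mathbb E|\nabla U(X)|<\infty$. Let $h$ be smooth and 1-Lipschitz with bounded derivatives, and put
$$
f(x)=-\int_0^\infty\big\{\mathbb Eh(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)-\mathbb Eh(Z)\big\}\,dt .
$$
Then $\Delta f-x\cdot\nabla f=h-\mathbb Eh(Z)$, $|\nabla f|\le1$, and $\nabla^2f$ is bounded. Integration by parts gives $\mathbb Eh(X)-\mathbb Eh(Z)=\mathbb E[g(X)\cdot\nabla f(X)]$. This proves the first assertion.

Take smooth compactly supported cutoffs $0\le\zeta_k\uparrow1$ with $|\nabla\zeta_k|\le1/k$. Under $\pi$,
$$
\mathbb E[\zeta_k^2|\nabla U|^2]=\mathbb E[\zeta_k^2\Delta U]+2\,\mathbb E[\zeta_k\nabla\zeta_k\cdot\nabla U].
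$$
The last term tends to zero, and $|\Delta U(x)-N|\le\beta|x|$. This proves the second assertion. The same cutoffs give $\mathbb E[X\cdot\nabla U(X)]=N$. Hence
$$
\mathcal I(\pi)=\mathbb E|\nabla U(X)-X|^2=\mathbb E|\nabla U(X)|^2-2N+\mathbb E|X|^2 ,
$$
and (F3) gives the third assertion. ∎

### EC.2.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $W_p=W_p(X,Z)$, which is finite for $p=1,2$. Take $A$ from Lemma EC.2(a). By (F2), $\mathbb E\rho(Z)^2\le1/2$. The functions $\rho$, $\sqrt{1+\rho^2}$, and $|x|$ are 1-Lipschitz, so
$$
\mathbb E\sqrt{1+\rho(X)^2}\le\sqrt{3/2}+W_1,\qquad\mathbb E\rho(X)^2\le1+2W_2^2,\qquad\mathbb E|X|\le\sqrt N+W_1 .
$$
Combining these with (EC.2) and Lemma EC.3 gives
$$
W_1\le3\varepsilon+\sqrt6\,\varepsilon W_1+\frac\tau2+\tau\big(\mathbb E|X|^2-N+\beta\sqrt N+\beta W_1\big).
$$
We have $\tau\le\varepsilon$ and $\tau\beta\le\phi\beta\le\varepsilon^2/2$. For $\varepsilon\le1/7$, it follows that $1-\sqrt6\,\varepsilon-\tau\beta>0.6$. Moving the terms in $W_1$ to the left proves the theorem. ∎

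*Proof of Corollary 1.* Use the bounds of Lemma 1 and $\mathbb E|X|^2\le NM_2$. The first claim follows from $W_1\le\mathbb E|g(X)|\le\frac\tau2\mathbb E|X|^2$.

If $\delta N^2\le1/10$, then $\varepsilon\le\sqrt2\,\delta N^2<1/7$ and $2\tau\beta\sqrt N\le2(\delta N^2)^2\le\delta N^2/5$. Since $6\sqrt2+1/5<9$, Theorem 1 gives (2). ∎

### EC.2.4. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Take $A$ from Lemma EC.2(b), with $c$ so small that $a\le1/3$. Expectations without an argument are under $\pi$.

**Step 1: Decay away from $A$.** The set $\{\rho\le R\}$ lies in the ball where the third-order bounds hold. On this set $d\pi=\mathcal Z^{-1}e^{-r}d\gamma$ for a constant $\mathcal Z$. Since $\tau R\le1$, (EC.2) gives $|r|\le(1+\rho^2)/3$ there. In particular, $\pi(A)\ge\mathcal Z^{-1}e^{-1/3}/2$. Because $\frac13+\frac18<\frac12$, (F2) yields
$$
\mathbb E\big[e^{\rho^2/8}\mathbf 1_{\{\rho\le R\}}\big]\le C\mathcal Z^{-1}\le C\pi(A). \tag{EC.3}
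$$

**Step 2: The mass beyond the barrier.** Let $h=\min\{1,(R-\rho)_+\}$. By (EC.3),
$$
\mathbb E|\nabla h|^2\le\pi(R-1\le\rho\le R)\le C\pi(A)e^{-R^2/9}. \tag{EC.4}
$$
Let $X'$ be an independent copy of $X$. Since $h=1$ on $A$,
$$
\operatorname{Var}h=\tfrac12\mathbb E\big(h(X)-h(X')\big)^2\ge\pi(A)\,\mathbb E(1-h)^2 .
$$
Apply the Poincaré inequality and cancel $\pi(A)$. This gives
$$
\mathbb E(1-h)^2\le C\,C_Pe^{-R^2/9}\le Ce^{-R^2/12}. \tag{EC.5}
$$
For $R$ above an absolute constant, it follows that $\mathbb Eh^2\ge1/4$.

**Step 3: Comparison with a localized posterior.** Let $\pi'=h^2\pi/\mathbb Eh^2$. The square root of $d\pi'/d\gamma$ is a multiple of $he^{-r/2}$, which is Lipschitz and compactly supported. On $\{\rho\le R\}$, (EC.2) gives $|g|^2\le C\varepsilon^2(1+\rho^4)$. By (EC.3) and (EC.4),
$$
\mathcal I(\pi')=\frac{\mathbb E|2\nabla h-hg|^2}{\mathbb Eh^2}\le C\big(\varepsilon^2+e^{-R^2/9}\big).
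$$
By (F3), both distances between $\pi'$ and $\gamma$ are at most $C(\varepsilon+e^{-R^2/18})$.

For bounded $f$, (EC.5) and the inequality $1-h^2\le2(1-h)$ give
$$
\Big|\int f\,d\pi'-\int f\,d\pi\Big|=\frac{|\operatorname{Cov}(f,1-h^2)|}{\mathbb Eh^2}\le C(\operatorname{Var}f)^{1/2}e^{-R^2/24}.
$$
If $f$ is 1-Lipschitz or an indicator, then $(\operatorname{Var}f)^{1/2}\le e^{R^2/72}$. So both distances between $\pi$ and $\pi'$ are at most $Ce^{-R^2/36}$. The triangle inequality completes the proof. ∎

*Proof of Corollary 2.* Use the bounds of Lemma 1 and take $R=1/\tau\ge1/\Lambda$. If the second alternative fails, Theorem 2 applies. Its right-hand side is at most $C\Lambda$, since $e^{-R^2/36}\le C/R$. ∎

## EC.3. Proofs of the Theorems in Section 5

### EC.3.1. Proof of Theorem 3

**Step 1: A cubic perturbation.** Let $s\in\{-1,1\}^N$ attain $\kappa$. For a symmetric matrix $B$ with entries in $[-1,1]$, put $y=s^\top\theta$ and $q=\theta^\top B\theta$. In this proof, probabilities and expectations involving $\theta$ refer to $\theta=\Sigma^{1/2}Z$. Wick's formula gives
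$$
\mathbb E[y^2q]=\kappa\operatorname{tr}(B\Sigma)+2(\Sigma s)^\top B(\Sigma s).
$$
By (EC.1), $\|\Sigma s\|_1\le\kappa$. The choice $B_{jk}=\operatorname{sign}\Sigma_{jk}$ therefore gives at least $\kappa(S-2\kappa)$, while $B=ss^\top$ gives $3\kappa^2$. Fix the better of these two choices, so that $\mathbb E[y^2q]\ge\frac35\kappa S$. Also,
$$
\mathbb Eq^2=(\operatorname{tr}B\Sigma)^2+2\operatorname{tr}(B\Sigma B\Sigma)\le3S^2 .
$$

Let $\chi:\mathbb R^N\to[0,1]$ be smooth and equal to $1$ near the origin. Hölder's inequality gives $\mathbb E[y^2|q|(1-\chi)]\le C\kappa S\,\mathbb P(\chi\ne1)^{1/4}$. So there is an absolute constant $c_0$ such that
$$
\mathbb P(\chi\ne1)\le c_0\quad\Longrightarrow\quad\mathbb E[y^2q\chi]\ge\tfrac12\kappa S .
$$
For $m>0$, define $V(\theta)=\frac12\theta^\top\Sigma^{-1}\theta+m\,yq\chi$. Then $\nabla V(0)=0$ and $\nabla^2V(0)=\Sigma^{-1}$. Suppose that

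1. $\mathbb P(\chi\ne1)\le c_0$;
2. the second partial derivatives of $m\,yq\chi$ are bounded by $1/(2\kappa)$;
3. its third partial derivatives are bounded by $M_1$.

Then Assumption 1 holds, and (EC.1) gives $\frac12I\preceq\nabla^2U\preceq\frac32I$.

Let $e=\kappa^{-1/2}\Sigma^{1/2}s$, a unit vector. The function $f=e\cdot\nabla U$ is $\frac32$-Lipschitz, and $\mathbb Ef(X)=0$. Gaussian integration by parts gives $\mathbb Ef(Z)=m\kappa^{-1/2}\mathbb E[y^2q\chi]$. Hence
$$
W_1(X,Z)\ge\tfrac13m\kappa^{1/2}S . \tag{EC.6}
$$
It remains to choose $\chi$ and $m$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**Step 2: Part (a).** Take $\chi=\chi_0(K^{-1}\log(1+|\theta|^2))$ with $K\ge1$. For $j=1,2,3$, its partial derivatives of order $j$ are $O(K^{-1}(1+|\theta|)^{-j})$. The function $yq$ is a homogeneous cubic whose third partial derivatives are bounded by $6$.

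Choose $K$ large, depending only on $\Sigma$. Then condition 1 holds, and the third partial derivatives of $yq\chi$ are bounded by $7$. Take $m=M_1/7$. Since $yq\chi$ is now a fixed compactly supported function, condition 2 holds for small $M_1$. Part (a) follows from (EC.6).

**Step 3: Part (b).** Let $p=2\log(2N)\ge1$ and
$$
\sigma(z)=p^{-1}\log\sum_{k=1}^N\big(e^{pz_k}+e^{-pz_k}\big).
$$
Then $\|z\|_\infty\le\sigma(z)\le\|z\|_\infty+\frac12$. A derivative of $\sigma$ of order $j\le3$, along vectors in $[-1,1]^N$, equals $p^{j-1}$ times a joint cumulant of variables bounded by $1$. It is therefore at most $Cp^{j-1}$ in absolute value. Put $L=(KpS)^{1/2}$ and
$$
\chi=\chi_0(y/L)\;\chi_0(q/L^2)\;\chi_0\big(\sigma(B\theta/L)\big).
$$
Each coordinate of $B\theta$ has variance at most $\kappa\le S$. Thus
$$
\mathbb P(\chi\ne1)\le\mathbb P(|y|>L)+\mathbb P(|q|>L^2)+\mathbb P(\|B\theta\|_\infty>L/2)\le\frac1K+\frac3{K^2}+2Ne^{-Kp/8}.
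$$
This is at most $c_0$ for a large absolute constant $K$.

The function $yq\chi$ equals $L^3$ times a fixed smooth compactly supported function of the three arguments $y/L$, $q/L^2$, and $\sigma(B\theta/L)$. On its support, $\|B\theta\|_\infty\le2L$. There, each argument has partial derivatives of order $j$ bounded by $Cp^{j-1}L^{-j}$, for $j=1,2,3$. By the chain rule, the partial derivatives of $yq\chi$ of order $j$ are bounded by $C_1p^{j-1}L^{3-j}$, with $C_1$ absolute. Conditions 2 and 3 therefore hold with
$$
m=C_1^{-1}\min\{M_1p^{-2},\,(2pL\kappa)^{-1}\}.
$$
Now (EC.6) gives $W_1\ge c\min\{\Lambda p^{-2},\,p^{-3/2}(S/\kappa)^{1/2}\}$, which proves (b).

**Step 4: An extremal covariance.** Let $N_0$ be the power of two in $(N/2,N]$, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $N_0$. Put
$$
\Sigma=\tfrac\lambda3\big(2I+N_0^{-1/2}H\big)\oplus\lambda I_{N-N_0}.
$$
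Its eigenvalues lie in $\{\lambda/3,\lambda\}$, and $\lambda$ occurs. Hence $N\lambda/3\le\operatorname{tr}\Sigma\le\kappa\le N\lambda$. Every entry of the first block has modulus at least $\lambda/(3\sqrt{N_0})$, so $S\ge\lambda N_0^{3/2}/3$. This proves the last assertion. ∎

### EC.3.2. Proof of Theorem 4

Throughout this proof, $\tau=\delta N^{3/2}$.

**Step 1: Part (a).** Fix $\ell\in(4,5]$. The largest 1-Lipschitz function vanishing outside $[0,\ell]$ has integral $\ell^2/4>\ell$. So there is a smooth 1-Lipschitz function $k\ge0$ with integral $\ell$ that vanishes outside $[0,\ell]$, is symmetric about $\ell/2$, and is nondecreasing on $[0,\ell/2]$.

For $\alpha\in[0,1]$, define $v_\alpha$ by
$$
v_\alpha(0)=v_\alpha'(0)=0,\qquad v_\alpha''=1-\alpha k .
$$
The derivative $v_1'$ is concave on $[0,\ell/2]$ and vanishes at both endpoints. Hence $v_1$ is nonnegative and symmetric about $\ell/2$. Since $v_\alpha(z)=\alpha v_1(z)+(1-\alpha)z^2/2$, the origin is the unique minimizer of $v_\alpha$ when $\alpha<1$.

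Let $u(t)=\tau^{-2}v_\alpha(\tau t)$ and $e=N^{-1/2}(1,\dots,1)^\top$, and put
$$
U(x)=u(e\cdot x)+\tfrac12\big(|x|^2-(e\cdot x)^2\big),\qquad V(\theta)=U(\theta/\sqrt\lambda).
$$
Then $\Sigma=\lambda I$. The third partial derivatives of $V$ are bounded by $\tau(N\lambda)^{-3/2}=M_1$.

Let $Y=e\cdot X$. At $\alpha=0$ we have $\mathbb EY^2=1$. At $\alpha=1$, symmetry and the hypothesis on $\delta$ give
$$
\mathbb EY^2\ge\Big(\frac\ell{2\tau}\Big)^2>\frac4{\tau^2}\ge NM_2 .
$$
By continuity, some $\alpha\in(0,1)$ gives $\mathbb EY^2=1+N(M_2-1)$. For this $\alpha$, $\mathbb EX_j^2=M_2$ for every $j$, so Assumption 2 holds.

The function $\psi(t)=t-u'(t)$ is nonnegative, and it is constant for $t\ge\ell/\tau$. Integration by parts gives
$$
\mathbb EY=\mathbb E\psi(Y),\qquad\mathbb EY^2-1=\mathbb E[Y\psi(Y)].
$$
For $t\ge\ell/\tau$ we have $u'(t)\ge t-\ell/\tau$. Conditionally on $Y>\ell/\tau$, the overshoot $Y-\ell/\tau$ is thus stochastically dominated by a standard half-normal variable, and its mean is at most $1$. It follows that
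$$
N(M_2-1)=\mathbb E[Y\psi(Y)]\le\frac\ell\tau\,\mathbb E\psi(Y)+\mathbb E\big[(Y-\ell/\tau)_+\psi(Y)\big]\le\Big(\frac\ell\tau+1\Big)\mathbb EY .
$$
Since $W_1(X,Z)\ge\mathbb EY$, letting $\ell\downarrow4$ proves (a).

We also verify the bound on $C_P$ stated after Theorem 4. Let $\tilde v''=1-\frac\alpha2\mathbf 1_{[-\ell/2,\,3\ell/2]}$, with $\tilde v=v_\alpha$ to the left of this interval. The functions $k$ and $\frac12\mathbf 1_{[-\ell/2,\,3\ell/2]}$ have the same integral and the same first moment. So $\tilde v=v_\alpha$ to the right of the interval as well, and $|\tilde v-v_\alpha|\le C$. Since $\tilde v''\ge1/2$, (F1) gives $C_P\le2e^{C/\tau^2}$.

**Step 2: The lower bound in (b).** The first term comes from (a). For the second, use the examples of Theorem 3(a) with the matrix $\Sigma$ from Step 4 of EC.3.1. Their potentials $U$ differ from $|x|^2/2$ by $M_1$ times a fixed bounded function. Thus $\mathbb EX_j^2\to1<M_2$ as $M_1\to0$, and Assumption 2 eventually holds.

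**Step 3: A pointwise inequality.** Now take any posterior in the class. By Lemma 1, $\tau$ and $\phi=\beta=\delta N^2$ are third-order bounds on $\mathbb R^N$. Let $\varphi(t)=U(tx)$ and $w(t)=(1-t)(1-2t)$. Integration by parts gives
$$
\int_0^1\varphi'''w\,dt=-|x|^2-x\cdot\nabla U(x)+4U(x).
$$
Since $|\varphi'''|\le\tau|x|^3$ and $\int_0^1|w|\,dt=1/4$, we obtain, for $x\neq0$,
$$
|x|\le\frac\tau4|x|^2+|\nabla U(x)|+\frac{4U(x)}{|x|}. \tag{EC.7}
$$

**Step 4: The upper bound in (b).** Fix $N$ and $M_2$, and take any sequence of posteriors in the class with $\delta\to0$. Let $F=\{|x|>1/\tau\}$, so that $\pi(F)\le\tau^2NM_2$.

On $F^c$ we have
$$
\big|U(x)-\tfrac12|x|^2\big|\le\frac\tau6|x|^3\le\frac{|x|^2}6,\qquad|g(x)|\le\frac\tau2|x|^2\le\frac{|x|}2 .
$$
Dominated convergence gives $\int_{F^c}e^{-U}dx\to(2\pi)^{N/2}$. Since $\pi(F)\to0$, the normalizing constant $\mathcal Z=\int e^{-U}dx$ has the same limit. Dominated convergence then also gives
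$$
\int_{F^c}(1+|x|^2)\,d|\pi-\gamma|\to0,\qquad\mathbb E[|X|^2\mathbf 1_{F^c}]\to N,\qquad\mathbb E[|\nabla U(X)|^2\mathbf 1_{F^c}]\to N .
$$
By the first limit and Lemma EC.1,
$$
\mathbb E[|g(X)|\mathbf 1_{F^c}]\le\mathbb E|g(Z)|+o(\tau)\le\sqrt2\,\delta N^2+o(\tau). \tag{EC.8}
$$
By the second limit, $\mathbb E[|X|^2\mathbf 1_F]\le N(M_2-1)+o(1)$. By the third limit and Lemma EC.3, $\mathbb E[|\nabla U(X)|^2\mathbf 1_F]\to0$. The Cauchy–Schwarz inequality then gives $\mathbb E[|\nabla U(X)|\mathbf 1_F]=o(\tau)$.

Next, split $F$ according to whether $U(x)\le|x|$. Since $te^{-t}$ decreases for $t\ge1$,
$$
\mathbb E[U(X)_+\mathbf 1_F]\le\mathbb E[|X|\mathbf 1_F]+\mathcal Z^{-1}\int_F|x|e^{-|x|}dx\le\tau NM_2+o(1)\to0 .
$$
Integrate (EC.7) over $F$, where $1/|x|<\tau$, and use $|g|\le|x|+|\nabla U|$. This yields
$$
\mathbb E[|g(X)|\mathbf 1_F]\le\frac\tau4N(M_2-1)+o(\tau). \tag{EC.9}
$$
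Finally, $W_1(X,Z)\le\mathbb E|g(X)|$ by Lemma EC.3. Adding (EC.8) and (EC.9) and dividing by $\delta$ proves the upper bound along the sequence. The sequence was arbitrary, so the bound holds for the supremum $\mathcal E_N(\delta,M_2)$. ∎
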